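# Optimal Interval Length in Linear Regression With Mismatched Data and Few Residual Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervals for regression with mismatched data are usually judged against an oracle that knows the correct pairing. This paper determines when that benchmark can be reached and what replaces it otherwise. We assume Gaussian noise, Gaussian predictors with unknown covariance, $1\ll k\ll n$ mismatches, and $p\asymp n$ predictors with $n-p\to\infty$. The target is the mean response at a new random predictor. The oracle length is attainable uniformly in the signal-to-noise ratio (SNR) if and only if $k\log(n/k)=o(n-p)$. When $k\log(n/k)/(n-p)$ and $k\,\mathrm{SNR}/n$ have positive finite limits, which forces $p/n\to1$, we find the optimal length with its exact constant, except on a curve where it jumps. Given an upper bound on $k$ of the right order, the exact generalized fiducial interval attains this length with asymptotically correct coverage, although the true permutation receives vanishing fiducial mass. When the first ratio diverges, we find the exact exponent of the worst-case loss relative to the oracle.

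## 1 Introduction

When two files are linked without unique identifiers, some responses are attached to the wrong predictors. A regression on the merged file then has two sources of uncertainty: the noise and the pairing.

Most theory for this problem concerns point recovery. Pananjady et al. (2018) and Lufkin et al. (2024) studied the SNR needed to recover an arbitrary permutation. Slawski & Ben-David (2019) bounded the estimation error when only $k$ rows are permuted. For inference, Slawski et al. (2021) gave pseudo-likelihood intervals, Chakraborty & Datta (2024) a robust posterior, and Ota & Imaizumi (2026) confidence regions with finite-sample coverage bounds.

Our starting point is *Uncertainty Quantification in Linear Regression With Mismatched Data*, cited below as UQ. It introduces a generalized fiducial density on the permutations that move at most $\tilde k$ indices. It states that this density concentrates on the truth if $\lim p/n<1$, $\tilde k\log(n/\tilde k)=o(n)$, and the SNR is at least of order $\tilde k^3\log(n/\tilde k)$. Its experiments compare the resulting intervals with oracle intervals and with naive intervals that ignore the mismatches. We use its definitions but not its theorem.

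To our knowledge, none of these works determines how short a valid interval can be, or proves that any interval has optimal length once the oracle is out of reach. We do both. In particular, we identify the single condition that replaces the three hypotheses of UQ if the goal is an interval of oracle length.

The closest quantitative results concern sparse regression, to which sparse errors reduce after the design is projected out (Candès & Tao, 2005). In that setting, Verzelen (2012) found an exponential blow-up of the risk, with unspecified constants in the exponent. Reeves et al. (2019) found an all-or-nothing transition for binary signals. Luneau et al. (2020) computed the Bayes squared error for finitely supported amplitudes and $k/n=n^{-a}$ with $a<1/9$. Our function $\Psi$ below is the Gaussian-amplitude analogue of their variational formula, and its truncated second moment also appears in Scarlett & Cevher (2017). These results do not cover permutations, interval coverage, or the fiducial distribution, whose implicit prior is misspecified.

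### 1.1 Contributions

The following results hold in the setting of Section 1.2.

- In the critical regime (3), off one jump curve, we prove a lower bound on interval length with an explicit constant. It lies strictly between the oracle and naive lengths (Theorem 3.1).
- In the same regime, the exact fiducial distribution of UQ attains the bound if $k\le\tilde k=O(k)$ (Theorem 3.2). The main tool is an inequality that holds for every penalty and exploits the exponent $n-p-1$ of the fiducial density.
- Beyond the critical regime, we find the exact worst-case exponent. It shows when re-pairing mismatched rows is better than deleting them (Theorem 3.3).
- Consequently, the oracle length is attainable at all SNRs exactly when $k\log(n/k)=o(n-p)$ (Corollary 3.4).

### 1.2 Problem Definition

Let $x_0,\dots,x_n$ be i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma$ is positive definite and unknown. We observe $x_0$, the matrix $X=(x_1,\dots,x_n)^T$, and
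$$y=\Pi^*X\beta^*+e,\qquad e\sim N(0,\sigma^2I_n).\tag{1}$$
The noise is independent of the predictors. The permutation $\Pi^*$ is fixed, and it moves a set $S^*$ of at most $k$ indices. The target is $\mu_0=x_0^T\beta^*$. Define
$$m=n-p,\quad \ell=\log\frac nk,\quad s=\mathrm{SNR}=\frac{\beta^{*T}\Sigma\beta^*}{\sigma^2},\quad \kappa_n=\frac{k\ell}{m},\quad \theta_n=\frac{2ks}{n},\quad \omega=\sigma\sqrt{\frac pm}.$$
Throughout, we assume
$$k\to\infty,\qquad k=o(n),\qquad m\to\infty,\qquad \liminf p/n>0.\tag{2}$$
The *critical regime* is
$$|S^*|=k,\qquad \kappa_n\to\kappa\in(0,\infty),\qquad \theta_n\to\theta\in(0,\infty).\tag{3}$$
It implies $k=o(m)$, $m=o(n)$ and $s\to\infty$. The classical oracle interval has length $(2z_{\alpha/2}+o_P(1))\omega$. Under (3), the naive interval is asymptotically $\sqrt{1+\theta}$ times as long.

We also consider *missing matches*, a variant mentioned in UQ. There, the responses indexed by $S^*$ belong to independent units that are absent from $X$.

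### 1.3 Outline

Section 2 recalls the fiducial interval. Section 3 states the results, Section 4 evaluates the bound numerically, and Section 5 concludes. The proofs are in the appendix.

### 1.4 Notation

The set moved by $\Pi$ is $S_\Pi$, and $\mathcal P_{n,k}=\{\Pi:|S_\Pi|\le k\}$. The vector $v_T$ equals $v$ on $T$ and zero elsewhere. For a matrix, $A_T$ consists of the columns in $T$. We write $Z$ for a standard normal variable, with density $\phi$, distribution function $\Phi$ and upper quantiles $z_\alpha$. The density of $N(0,\tau I)$ is $\phi_\tau$, and $W_2$ is the quadratic Wasserstein distance. "W.h.p." means with probability tending to one. The constants $c,C>0$ may change from line to line.

## 2 Fiducial Intervals for Mismatched Data

Let $P_X^\perp$ be the residual projection. Fix $\lambda\in[0,1]$ and define
$$r(\Pi)\propto\|P_X^\perp\Pi^Ty\|^{-(m-1)}\,n^{-\lambda|S_\Pi|},\qquad \Pi\in\mathcal P_{n,\tilde k}.\tag{4}$$
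The density of UQ is the case $\lambda=1/2$. A fiducial sample is drawn in three steps:

1. Draw $\Pi$ from $r$.
2. Draw $\tilde\sigma^2\sim\|P_X^\perp\Pi^Ty\|^2/\chi^2_m$.
3. Draw $\tilde\beta\sim N((X^TX)^{-1}X^T\Pi^Ty,\ \tilde\sigma^2(X^TX)^{-1})$.

The *fiducial interval* lies between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\tilde\mu=x_0^T\tilde\beta$. We study this exact distribution. The implementation in UQ restricts it to a short list of candidates and then uses a normal approximation.

## 3 Theoretical Properties

For $t\in[0,\infty]$, let $M(t)=\mathbb E[Z^2;|Z|\le t]$ and
$$\Psi(t)=2\kappa\,\mathbb P(|Z|>t)+\log\{1+\theta M(t)\}.$$
The first term is the cost of locating the mismatches whose standardized size exceeds $t$. The second is the cost of leaving the others in the noise.

Call $(\kappa,\theta)$ *regular* if $\Psi$ has a unique minimizer $t^*$, and then set
$$\Psi^*=\Psi(t^*),\qquad V=1+\theta M(t^*).$$
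By Lemma A.1, $1<V<1+\theta$. Every pair with $\theta\le\theta_c\approx23.14$ is regular. For each larger $\theta$ there is exactly one irregular $\kappa$, at which $V$ jumps.

**Theorem 3.1.** *Assume (2) and (3), with $(\kappa,\theta)$ regular. Let $\mathcal I$ be any interval computed from $(X,y,x_0)$. It may also use $k$, $s$, $\sigma$ and the cycle type of $\Pi^*$. Then, for every $z>0$,*
$$\limsup_{n\to\infty}\ \inf\ \mathbb P\big(\mu_0\in\mathcal I,\ |\mathcal I|\le2z\sqrt V\,\omega\big)\le2\Phi(z)-1.$$
*The infimum is over $(\Sigma,\beta^*)$ with SNR $s$ and over $\Pi^*$ of the given cycle type.*

**Theorem 3.2.** *Under the same assumptions, let $k\le\tilde k=O(k)$ and $\lambda\in[0,1]$. Along every such sequence of parameters, the fiducial interval $\mathcal I$ satisfies*
$$\mathbb P(\mu_0\in\mathcal I)\to1-\alpha,\qquad |\mathcal I|=(2z_{\alpha/2}+o_P(1))\sqrt V\,\omega.$$
*Moreover, a fiducial permutation moves only a fraction $\mathbb P(|Z|>t^*)+o_P(1)$ of $S^*$. In particular, $r(\Pi^*)\to0$ in probability.*

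Thus the fiducial interval cannot be shortened by any constant factor, and it needs neither $\sigma$ nor the SNR. Since $\omega/\sigma\to\infty$, both theorems also hold for prediction intervals.

The proof explains why averaging works. A sampled permutation may move many correctly matched rows and thereby shrink $\tilde\sigma^2$. However, the perturbations made by independent samples are asymptotically orthogonal, and their spread restores exactly the lost variance.

For larger $\kappa_n$, define
$$\Gamma_{\rm del}=\frac{k\log(n/k)}{(m-k)_+},\qquad \Gamma_{\rm perm}=\frac{k\log n}{m},\qquad \Gamma=\min(\Gamma_{\rm del},\Gamma_{\rm perm}).$$

**Theorem 3.3.** *Assume (2) and $\kappa_n\to\infty$, and fix $\epsilon\in(0,1)$. Take infima over all $\Sigma,\beta^*,\sigma$ and $\Pi^*\in\mathcal P_{n,k}$.*

*(a) Every interval satisfies $\inf\mathbb P(\mu_0\in\mathcal I,\ |\mathcal I|\le e^{(1-\epsilon)\Gamma}\omega)\to0$.*

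*(b) Some interval, using only the data and $k$, satisfies $\inf\mathbb P(\mu_0\in\mathcal I,\ |\mathcal I|\le e^{(1+\epsilon)\Gamma}\omega)\to1$.*

*(c) For missing matches with $m-k\to\infty$, both statements hold with $\Gamma_{\rm del}$ in place of $\Gamma$.*

Deleting rows gives the exponent $\Gamma_{\rm del}$, and re-pairing gives $\Gamma_{\rm perm}$. The latter is smaller exactly when $k/m>\log k/\log n$. For example, take $k\sim\sqrt n$ and $m\sim3k/2$. The loss relative to the oracle is then $n^{2/3+o(1)}$ for permutations and $n^{1+o(1)}$ for missing matches.

**Corollary 3.4.** *Assume (2), with $k$ known. An interval with asymptotic coverage at least $1-\alpha$ and length $(2z_{\alpha/2}+o_P(1))\omega$, uniformly over $\Sigma,\beta^*,\sigma$ and $\Pi^*\in\mathcal P_{n,k}$, exists if and only if $k\log(n/k)=o(n-p)$.*

The lower bounds use the fact that $\Sigma$ is unknown. They also hold at $\Sigma=I$ for methods that are invariant under invertible linear maps of the predictors, because the performance of such methods depends on $(\Sigma,\beta^*)$ only through the SNR. All five methods compared in UQ have this invariance. Methods that exploit a known $\Sigma$ are not covered.

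## 4 Numerical Example

Table 1 evaluates the limiting formula at $\theta=4$, where the naive interval is $2.24$ times as long as the oracle interval. The entries are not simulation results.

Table 1: Limits given by Theorems 3.1 and 3.2 at $\theta=4$.

| $\kappa$ | $t^*$ | Share of $S^*$ moved | Optimal length / oracle length | Coverage bound at the oracle's 95% length |
|---|---|---|---|---|
| 0.445 | 0.5 | 61.7% | 1.06 | 93.6% |
| 1.114 | 1 | 31.7% | 1.34 | 85.7% |
| 2.023 | 2 | 4.6% | 1.99 | 67.6% |

## 5 Conclusion

Under (2), intervals of oracle length exist at all SNRs exactly when the residual degrees of freedom dominate $k\log(n/k)$. In the critical regime, the fiducial distribution does not identify the permutation, yet its interval is calibrated and has optimal length.

Two questions remain open. Our upper bounds use exhaustive summation or search, and we do not know what is attainable in polynomial time. We also do not know the exact constant when $k$ and $n-p$ are both proportional to $n$, which is the scaling closest to the simulations in UQ.

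## A Lemmas

We repeatedly use the following bound (Davidson & Szarek, 2001). For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$. In particular, any $e^{o(d)}$ chi-square variables with $(1+o(1))d$ degrees of freedom are uniformly $(1+o_P(1))d$. Note also that $\log n=\ell+\log k=o(k\ell)$.

**Lemma A.1.** *All minimizers of $\Psi$ lie in $(0,\infty)$. Let $\theta_c=1/\{3\phi(1)-2\Phi(1)+1\}$. If $\theta\le\theta_c$, the minimizer is unique. If $\theta>\theta_c$, it is unique except at exactly one $\kappa$, where it jumps.*

*Proof.* We have $\Psi'(t)=2\phi(t)\{h(t)-2\kappa\}$, where $h(t)=t^2/\{1/\theta+M(t)\}$ runs from $0$ to $\infty$. This gives the first claim.

The sign of $h'$ is that of $1/\theta-\{t^3\phi(t)-M(t)\}$. The expression in braces has derivative $t^2(1-t^2)\phi(t)$, maximum $1/\theta_c$, and limit $-1$. So $h$ is strictly increasing if $\theta\le\theta_c$.

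Otherwise, $h$ increases, decreases, and increases again. Then $\Psi$ has at most two local minima $t_1<t_2$, one on each increasing branch. The derivative of $\Psi(t_1)-\Psi(t_2)$ in $\kappa$ is $2\mathbb P(t_1<|Z|\le t_2)>0$. Only $t_1$ exists for small $\kappa$, and only $t_2$ for large $\kappa$. Hence there is exactly one tie. $\square$

**Lemma A.2.** *Assume (3), with $(\kappa,\theta)$ regular. Suppose the empirical law of $(g_i/\sqrt{2s})_{i\in S^*}$ converges to $N(0,1)$ in $W_2$, in probability. For $T\subseteq S^*$, define*
$$\Psi_n(T)=2\kappa|T|/k+\log(1+\|g_{S^*\setminus T}\|^2/n),\qquad T^*=\{i\in S^*:|g_i|>t^*\sqrt{2s}\}.$$
*Then, in probability,*
$$|T^*|/k\to\mathbb P(|Z|>t^*),\qquad 1+\|g_{S^*\setminus T^*}\|^2/n\to V,\qquad \min_T\Psi_n(T)\to\Psi^*.$$
*For each $\delta>0$ there is $c>0$ such that, w.h.p., every $T$ with $\Psi_n(T)\le\Psi^*+c$ satisfies $|T\triangle T^*|\le\delta k$ and $\|g_{T\triangle T^*}\|^2\le\delta n$.*

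*Proof.* The first two limits are immediate. For the rest, arguing by contradiction, it suffices to consider deterministic vectors $g$ with convergent empirical law and sets $T$ with $\limsup\Psi_n(T)\le\Psi^*$.

Along a subsequence, $|T|/k\to\mathbb P(|Z|>t)$ for some $t\in[0,\infty]$. Comparison with the smallest $k-|T|$ entries gives $\liminf\|g_{S^*\setminus T}\|^2/n\ge\theta M(t)$. Hence $t=t^*$, and $T$ and $T^*$ have asymptotically equal sizes and sums of squares. With $h_i=g_i^2/(2s)-t^{*2}$,
$$\sum_{T\triangle T^*}|h_i|=\sum_{T^*}h_i-\sum_Th_i=o(k).$$
The limit law has no atoms, so $|T\triangle T^*|=o(k)$. The display then gives $\|g_{T\triangle T^*}\|^2=o(ks)=o(n)$. $\square$

**Lemma A.3.** *Let $x,e$ be independent $N(0,I_n)$ vectors, and let $j=o(n)$. Then $\max_{|F|\le j}(\|x_F\|^2+\|e_F\|^2)=o_P(n)$. Uniformly over vectors $v$ that differ from $e$ in at most $j$ coordinates,*
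$$\|v\|^2\ge(1-o_P(1))n,\qquad |\langle x,v\rangle|=o_P(\sqrt n)\|v\|.$$

*Proof.* Use $\|x_F\|^2\le jK^2+\sum_ix_i^21\{|x_i|>K\}$ with $K\to\infty$ slowly, and likewise for $e$. For the remaining claims, split $v=e_{F^c}+v_F$, and use $\langle x,e\rangle=o_P(n)$ and Cauchy–Schwarz. $\square$

**Lemma A.4.** *Fix $K\ge1$ and $\delta>0$. Let $a\in\mathbb R^m$ satisfy $V_0=\|a\|^2/m\in[1/K,K]$. Let $\xi\sim N(0,\tau I_m)$ with $\tau\le K$, and put $\rho=\|a+\xi\|^2/m$. Uniformly in $a$ and $\tau$,*
$$\mathbb E[\rho^{-m/2};\ 1/K\le\rho\le K]\le V_0^{-m/2}e^{o(m)}.$$
*For large $m$, the part of this expectation on the event*
$$\{|\rho+\tau-V_0|>\delta\}\cup\{|\langle a,a+\xi\rangle/m-\rho|>\delta\}\tag{5}$$
*is at most $V_0^{-m/2}e^{-cm}$, where $c=c(K,\delta)>0$.*

*Proof.* Cover $[1/K,K]$ by $O(m)$ intervals $[\rho_0,\rho_0+1/m)$. On each of them, $\rho^{-m/2}\le e^{K/2}(2\pi e)^{m/2}\phi_{\rho_0}(a+\xi)$. With $b=V_0/(\rho_0+\tau)$,
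$$(2\pi e)^{m/2}\,\mathbb E\phi_{\rho_0}(a+\xi)=(2\pi e)^{m/2}\phi_{\rho_0+\tau}(a)=V_0^{-m/2}e^{-m(b-1-\log b)/2}.$$
This proves the first bound. It also proves the second for the intervals with $|b-1|>\eta$, where $\eta=\delta/(4K)$.

If $|b-1|\le\eta$, the first event in (5) is impossible for large $m$. Under the law tilted by $\phi_{\rho_0}(a+\xi)$, the variable $\langle a,a+\xi\rangle/m$ is normal with mean $b\rho_0$ and variance at most $K^2/m$. So the second event has exponentially small tilted probability. $\square$

The next lemma is the key to Theorem 3.2. It rests on $\|z\|^{-(m-1)}$ being nearly harmonic in $\mathbb R^m$, in the spirit of the use of superharmonic functions by Stein (1981).

**Lemma A.5.** *Let $P$ be a uniformly random orthogonal projection of rank $m\ge2$ in $\mathbb R^N$, and let $Q=I-P$. Fix $\varepsilon>0$, finitely many nonzero vectors $v_j$, and arbitrary weights $\Lambda_j>0$. Put $f_j=\|Pv_j\|^2+\varepsilon\|v_j\|^2$, and let $r_j\propto\Lambda_jf_j^{-(m-1)/2}$ sum to one. Then*
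$$B=\sum_jr_j\frac{(Pv_j)(Qv_j)^T}{f_j}\qquad\text{satisfies}\qquad \mathbb E\|B\|_F^2\le\frac{N+1/(m\varepsilon)}{m-1}.$$

*Proof.* By rescaling the weights, we may take $\|v_j\|=1$. Let $D_{ab}$ denote differentiation along rotations of $P$ in the coordinate plane $(a,b)$, and let $\mathcal L=\sum_{a<b}D_{ab}^2$. Rotation invariance gives $\mathbb E\mathcal LF=0$ for every smooth $F$.

Let $E_{ab}$ be the antisymmetric generator of this rotation, so that $D_{ab}P=E_{ab}P-PE_{ab}$. We have $\sum E_{ab}^2=-(N-1)I$ and $\sum E_{ab}PE_{ab}=P-mI$. For $h_j=\|Pv_j\|^2$, direct calculation gives
$$\mathcal Lh_j=2(m-Nh_j),\qquad \sum_{a<b}D_{ab}h_i\,D_{ab}h_j=4\langle Pv_i,Pv_j\rangle\langle Qv_i,Qv_j\rangle.$$
For $F_j=f_j^{-(m-1)/2}$, it follows that
$$\frac{\mathcal LF_j}{(m-1)F_j}=\frac{Nh_j-m}{f_j}+\frac{(m+1)h_j(1-h_j)}{f_j^2}\le N+\frac{h_j-m\varepsilon}{f_j^2}\le N+\frac1{m\varepsilon}.$$
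Finally,
$$\mathcal L\log\sum_j\Lambda_jF_j=\sum_jr_j\frac{\mathcal LF_j}{F_j}-(m-1)^2\|B\|_F^2.$$
Taking expectations completes the proof. $\square$

**Lemma A.6.** *Let $\sigma=1$, $m=o(n)$ and $s\to\infty$. Draw the permutation, or the set of missing matches, from a prior independent of everything else. Let $y^\circ$ contain the responses that truly belong to the rows of $X$. Put $c_s=s/(1+s)$, $g=c_s(y^\circ-y)$ and $d=m+1$.*

*Let $A\in\mathbb R^{d\times n}$, $a\in\mathbb R^n$, $\eta\in\mathbb R^d$ and $\eta_0\in\mathbb R$ be standard Gaussian. Let $\chi^2\sim\chi^2_{m+2}$ and $\mu_0\sim N(0,s)$. Take these variables independent of each other and of $(y,S^*,g)$. For a suitable deterministic $\nu=(1-o(1))n$, set*
$$Y=Ag+\sqrt\nu\,\eta,\qquad \zeta=a^Tg+\sqrt\nu\,\eta_0,\qquad R=\chi\mu_0+\zeta.$$
*For every interval $\mathcal I$ there is a randomized interval $\mathcal I'$, based on $(y,A,Y,a,\chi,R)$, such that for all $L$,*
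$$\inf\mathbb P(\mu_0\in\mathcal I,\ |\mathcal I|\le L)\le\mathbb P(\zeta\in\mathcal I',\ |\mathcal I'|\le\chi L)+o(1).$$
*The infimum is over $(\Sigma,\beta^*)$ with SNR $s$ and over the support of the prior.*

*Proof.* Take independent $z_i\sim N(0,I_{p-1})$ and $u_i\sim N(0,s)$. Set $x_i=(z_i,u_i+z_i^T\gamma)$ and $\beta^*=(-\gamma,1)$. Then $x_i^T\beta^*=u_i$, so the SNR is $s$ for every $\gamma$. Give $\gamma$ the prior $N(0,\tau I)$.

Stack the rows $i=0,\dots,n$ into $\bar Z$ and $\bar u$. Replacing the last column $\bar u+\bar Z\gamma$ by $P_{\bar Z}^\perp\bar u+\bar Z\gamma$ only shifts $\gamma$. For fixed $n$, the effect on the joint law of the data and $\mu_0$ vanishes in total variation as $\tau\to\infty$. After this replacement, the data can be simulated from $y$, $\mathrm{range}(\bar Z)$ and $P_{\bar Z}^\perp\bar u$.

The range of $\bar Z$ is a uniformly random subspace of codimension $m+2$. Represent it as the kernel of a standard Gaussian matrix. After rotating the rows, we may take this matrix to be
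$$\bar G=\begin{pmatrix}\chi&a^T\\0&A\end{pmatrix}.$$
It now suffices to know $(y,\bar G,\bar G\bar u)$. Let $G$ consist of the last $n$ columns of $\bar G$. Gaussian conditioning gives $(u_1,\dots,u_n)^T=c_sy^\circ+\sqrt{c_s}\,\xi$, where $\xi$ is an independent standard Gaussian vector. Hence
$$\bar G\bar u-c_sGy=(\chi\mu_0,0,\dots,0)^T+Gg+\sqrt{c_s}\,G\xi.$$

Take $\nu=c_s(\sqrt n-2\sqrt{m+2})^2$. Then $c_sGG^T\succeq\nu I$ w.h.p. On that event, the right side can be simulated by adding independent Gaussian noise to $(R,Y)$. Apply $\mathcal I$ to the simulated data and set $\mathcal I'=R-\chi\mathcal I$. $\square$

## B Proof of Theorem 3.1

Apply Lemma A.6 with $\Pi^*$ uniform on its cycle type. Then $y\sim N(0,(1+s)I)$ is independent of $\Pi^*$, and $S^*$ is a uniform $k$-set. Given $\Pi^*$, each nonzero $g_i$ is centered Gaussian with variance $(2+o(1))s$, and it depends on at most two other entries. Chebyshev's inequality therefore verifies the hypothesis of Lemma A.2.

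Write $D=(y,A,Y)$, and let $\Lambda$ be the law of $(S^*,g)$ given $y$. The posterior normalizer
$$\mathcal Z=\int\phi_\nu(Y-Ag')\,\Lambda(dS',dg')$$
is the true density of $Y$ given $(y,A)$. Any other conditional density $f$ satisfies $\mathbb E[f(Y)/\mathcal Z]\le1$. Thus, w.h.p.,
$$\mathcal Z\ge e^{-\sqrt m}f(Y).\tag{6}$$

**Step 1: the normalizer.** Let $f$ be the mixture, over $|T|\le k$, of the laws $N(0,nVI+\frac nkA_TA_T^T)$, with weights $\{(k+1)\binom n{|T|}\}^{-1}$. Keep only the term $T=T^*$. Its weight is at least $e^{-|T^*|\ell-O(k)}$. Its log-determinant exceeds $d\log(nV)$ by $O_P(k\log(m/k))=o_P(m)$. Its quadratic form is at most
$$\frac{\|Y-Ag_{T^*}\|^2}{nV}+\frac kn\|g_{T^*}\|^2=d+o_P(m).$$
By (6),
$$\mathcal Z\ge(2\pi en)^{-d/2}e^{-m\Psi^*/2-o_P(m)}.\tag{7}$$

**Step 2: overlap with the truth.** Condition on $(y,\Pi^*,A_{S^*},\eta)$, which determine $Y$. Consider $(S',g')$ with $S'\cap S^*=T$. Average over the remaining columns of $A$, and then maximize over the variance. This gives
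$$\mathbb E\phi_\nu(Y-Ag')=\phi_{\nu+\|g'_{S'\setminus S^*}\|^2}(Y-Ag'_T)\le(2\pi eH_T/d)^{-d/2},$$
where $H_T$ is the squared distance from $Y$ to $\mathrm{range}(A_T)$.

Given $g$, we have $H_T\sim(\nu+\|g_{S^*\setminus T}\|^2)\chi^2_{d-|T|}$. These $2^k=e^{o(m)}$ chi-square variables are uniformly $(1+o_P(1))d$. Also, $\Lambda(S'\supseteq T)\le(k/n)^{|T|}$. So the conditional expected contribution of $T$ to $\mathcal Z$ is at most
$$(2\pi en)^{-d/2}e^{-m\Psi_n(T)/2+o_P(m)}.$$
By Markov's inequality, (7) and Lemma A.2, a posterior draw satisfies
$$\|g_{(S^*\cap S')\setminus T^*}\|^2=o_P(n).\tag{8}$$

**Step 3: coverage.** Replacing $R$ by $\chi\mu_0$ changes the joint law of $(D,a,\chi,\zeta,R)$ by at most $\mathbb E\min\{1,|\zeta|/(\chi\sqrt s)\}$ in total variation. This tends to zero, because $\zeta=O_P(\sqrt n)$ and $ms/n\to\infty$. We may therefore assume that $\mathcal I'$ depends only on $(D,a)$ and independent randomness.

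Fix $J$, and take independent posterior draws $(S_j,g^j)$ for $j\le J$. Let $\zeta_j=a^Tg^j+\sqrt\nu\,\eta_j$, with fresh standard normal variables $\eta_j$. The coverage of $\zeta$ by an interval of the kind just described equals the expected fraction of the $\zeta_j$ that it contains.

The sets $U_j=S_j\setminus\bigcup_{i\ne j}S_i$ are disjoint, and $g^i$ vanishes on $U_j$ for $i\ne j$. Any two draws have the same joint law as the truth and one draw. Hence (8) and Lemma A.2 give
$$\nu+\|g^j_{U_j}\|^2\ge n(V-o_P(1)).$$

Condition on $D$, the draws, and the coordinates of $a$ outside $\bigcup_jU_j$. The $\zeta_j$ are then independent normal variables with these variances. Each falls in any fixed interval of length $(2z+o(1))\sqrt{nV}$ with probability at most $2\Phi(z)-1+o_P(1)$.

For independent real variables, the expected supremum over intervals of the difference between the empirical and mean frequencies is at most $C/\sqrt J$. This follows from symmetrization and the maximal inequality for random signs. Since $\chi\omega=(1+o_P(1))\sqrt n$, the limit superior in the theorem is at most $2\Phi(z)-1+C/\sqrt J$. Let $J\to\infty$. $\square$

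## C Proof of Theorem 3.2

By equivariance, take $\Sigma=I$, $\sigma=1$ and $\beta^*=(\sqrt s,0,\dots,0)^T$. Write $X=[x,X_-]$, where $x$ is the first column. Put
$$u=\sqrt s\,x,\qquad w=y-u,\qquad v_\Pi=\Pi^Ty-u,\qquad P=P_X^\perp.$$
The three vectors are functions of $(x,e)$. The vector $w$ equals $e$ off $S^*$, and $v_\Pi$ equals $w$ off $S_\Pi$. For $v\in\mathbb R^n$, write $\tilde v$ for its projection on $x^\perp$.

Given $(x,e)$, the projection $P$ is uniform of rank $m$ in $x^\perp$. Realize its range as the span of the projected rows of an independent $m\times n$ standard Gaussian matrix $G$. Since $m=o(n)$, uniformly in $v$ and $v'$,
$$n\langle Pv,Pv'\rangle=\langle G\tilde v,G\tilde v'\rangle+o_P(1)\|G\tilde v\|\|G\tilde v'\|.\tag{9}$$

Let $\rho_\Pi=\|G\tilde v_\Pi\|^2/(mn)$, and let $\Lambda$ now be the probability on $\mathcal P_{n,\tilde k}$ proportional to $n^{-\lambda|S_\Pi|}$. Then $r(\Pi)$ is proportional to $\Lambda(\Pi)\rho_\Pi^{-(m-1)/2}$, up to uniform factors $e^{o_P(m)}$. At most $n^j$ permutations move exactly $j$ indices, and $S_\Pi$ is uniform given its size. Therefore
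$$\Lambda(\Pi)\ge\frac{n^{-\tilde k}}{\tilde k+1},\qquad \Lambda(S_\Pi\supseteq T)\le(\tilde k/n)^{|T|}.\tag{10}$$

As in Appendix B, the empirical law of $(u_i,y_i)/\sqrt s$, $i\in S^*$, converges in $W_2$ to $N(0,I_2)$. We use Lemma A.2 with $g=w$.

**Step 1: total weight.** The condition $|y_i-u_i|>t^*\sqrt{2s}$ is symmetric in $u_i$ and $y_i$. So the scaled $u$-values and $y$-values in $T^*$ have the same limiting law. Matching them by rank gives $\|(v_\Pi)_{T^*}\|^2=o_P(n)$.

Partition $T^*$ according to the value of $u_i/\sqrt s$. Use cells of width at most $1/\ell$ on $[-\ell,\ell]$, and one further class for the rest. Permuting the assigned responses within classes preserves the bound $o_P(n)$, since the squared displacement of the $u$-values is at most
$$ks/\ell^2+4\sum_{i\in S^*}u_i^21\{|u_i|>\ell\sqrt s\}=o_P(n).$$
There are $O(\ell^2)$ classes. This gives at least $|T^*|!/(C\ell^2)^{|T^*|}=k^{|T^*|}e^{-o_P(m)}$ permutations of $T^*$.

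Compose each of them with any cycle of length $\tilde k-|T^*|$ inside $\{i\notin S^*:|y_i|\le\sqrt s/\ell\}$. W.h.p. this set has at least $cn/\ell\gg\tilde k$ elements. So there are at least $n^{\tilde k-|T^*|}e^{-o(m)}$ such cycles, and each changes $v_\Pi$ by $o(\sqrt n)$.

By (10), the resulting family has prior mass at least $e^{-|T^*|\ell-o_P(m)}$. It depends only on $(x,e)$, and its members satisfy $\|v_\Pi\|^2\le n(V+o_P(1))$. The $\Lambda$-average of $\rho_\Pi$ over the family has conditional mean at most $V+o_P(1)$ and conditional variance $O_P(1/m)$. Jensen's inequality yields
$$\sum_\Pi\Lambda(\Pi)\rho_\Pi^{-(m-1)/2}\ge e^{-m\Psi^*/2-o_P(m)}.\tag{11}$$

**Step 2: one fiducial draw.** Consider the subspaces spanned by $x$, $e$ and the coordinate vectors in $S^*\cup S_\Pi$. There are $e^{O(m)}$ of them, each of dimension $o(m)$. W.h.p., on all of them,
$$c\sqrt m\,\|v\|\le\|Gv\|\le C\sqrt m\,\|v\|.\tag{12}$$
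The upper bound follows from the singular value bound. For the lower bound, use $\eta$-nets of the unit spheres, of size $(3/\eta)^{o(m)}$. Each net point satisfies $\mathbb P(\|Gv\|\le2C\eta\sqrt m)\le(2\sqrt e\,C\eta)^m$. A union bound applies for a small fixed $\eta$.

By (11), (12) and Lemma A.3, for a large constant $K$ the set
$$\mathcal A=\{\Pi\in\mathcal P_{n,\tilde k}:\|v_\Pi\|^2\le Kn\}$$
has fiducial mass $1-o_P(1)$. This set depends only on $(x,e)$. On it, w.h.p., $\rho_\Pi$ is uniformly bounded away from $0$ and $\infty$.

For $\Pi\in\mathcal A$, put $T=S_\Pi\cap S^*$, and split $G\tilde v_\Pi/\sqrt n=a+\xi$, where
$$a=G(\tilde v_\Pi)_{S_\Pi^c}/\sqrt n,\qquad \xi=G(\tilde v_\Pi)_{S_\Pi}/\sqrt n.$$
Given $(x,e)$, these vectors are independent, and $\xi\sim N(0,\tau I)$ with $\tau=\|(\tilde v_\Pi)_{S_\Pi}\|^2/n$.

Lemma A.3 gives $\|(\tilde v_\Pi)_{S_\Pi^c}-w_{T^c}\|=o_P(\sqrt n)$, uniformly on $\mathcal A$. By (12) and chi-square concentration over the $2^k$ sets $T$, uniformly on $\mathcal A$,
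$$\|a\|^2/m=1+\|w_{S^*\setminus T}\|^2/n+o_P(1).\tag{13}$$

Discard the terms that violate the bounds on $\rho_\Pi$, or violate (13) at a suitable deterministic tolerance $o(1)$. W.h.p. there are none. Apply Lemma A.4 conditionally on $(x,e,a)$, and sum using (10). The remaining permutations with a given $T$ have expected weight at most $e^{-m\Psi_n(T)/2+o(m)}$. The bound for those in the event (5) has a further factor $e^{-cm}$.

Compare these bounds with (11), using Markov's inequality and Lemma A.2. For every fixed $\delta$, a fiducial draw avoids (5) w.h.p. It also satisfies $|T\triangle T^*|=o_P(k)$ and $\|w_{T\triangle T^*}\|^2=o_P(n)$. This proves the last assertion of the theorem.

Let $w^*$ be the projection of $w_{(T^*)^c}$ on $x^\perp$, and let $\Delta_\Pi=\tilde v_\Pi-w^*$. Both $\|w^*\|^2/n$ and $\|Pw^*\|^2/m$ tend to $V$ in probability. For a fiducial draw, $w^*$ and $\Delta_\Pi$ are within $o_P(\sqrt n)$ of the orthogonal vectors $(\tilde v_\Pi)_{S_\Pi^c}$ and $(\tilde v_\Pi)_{S_\Pi}$, respectively. Combining this with (9), (12) and the avoidance of (5) gives, in probability,
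$$\frac{\langle w^*,\Delta_\Pi\rangle}{n}\to0,\qquad \frac{\|Pv_\Pi\|^2}{m}+\frac{\|\Delta_\Pi\|^2}{n}\to V,\qquad \frac{\langle Pw^*,Pv_\Pi\rangle}{\|Pv_\Pi\|^2}\to1.\tag{14}$$

**Step 3: two fiducial draws.** Let $\psi:\mathcal A\to[1,3]$ be independent of $P$ given $(x,e)$. Apply Lemma A.5 in $x^\perp$ to the vectors $\tilde v_\Pi$, $\Pi\in\mathcal A$, with weights $\psi\Lambda$ and $\varepsilon=1/(n\sqrt m)$. It gives
$$\mathbb E\Big[\frac mn\|B\|_F^2\Big]\le1+o(1).\tag{15}$$

On $\mathcal A$, w.h.p., $f_\Pi/\|Pv_\Pi\|^2=1+O(m^{-3/2})$. So the regularization changes the weights by uniform factors $1+o(1)$. Let $\bar\Delta_\psi$ be the mean of $\Delta_\Pi$ under the probability on $\mathcal A$ proportional to $\psi r$. W.h.p. all ratios in (14) are uniformly bounded on $\mathcal A$, and $\|Pv_\Pi\|=O(\sqrt m)=o(\sqrt n)$ there. The third limit in (14) therefore gives
$$B^TPw^*=w^*+\bar\Delta_\psi+o_P(\sqrt n).$$
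The first limit then gives
$$\frac mn\|B\|_F^2\ge\frac mn\,\frac{\|B^TPw^*\|^2}{\|Pw^*\|^2}=1+\frac{\|\bar\Delta_\psi\|^2}{nV}+o_P(1).$$
Together with (15), this forces $\|\bar\Delta_\psi\|=o_P(\sqrt n)$.

We now use a random perturbation of the weights, a device familiar from spin glasses (Talagrand, 2011). Let $\eta\sim N(0,I_n)$ be independent of everything else. Take $\psi=2$, then $\psi=2+\sin(\langle\eta,\Delta_\Pi\rangle/\sqrt n)$, and subtract. The bounded variable
$$\frac1n\Big\|\sum_{\Pi\in\mathcal A}r(\Pi)\sin\big(\langle\eta,\Delta_\Pi\rangle/\sqrt n\big)\Delta_\Pi\Big\|^2$$
thus tends to zero in probability, and hence in mean. With $q_{ij}=\langle\Delta_{\Pi_i},\Delta_{\Pi_j}\rangle/n$, its average over $\eta$ is
$$\sum_{\Pi_1,\Pi_2\in\mathcal A}r(\Pi_1)r(\Pi_2)\,e^{-(q_{11}+q_{22})/2}\,q_{12}\sinh q_{12}.$$
Since $q\sinh q\ge q^2$, two independent fiducial draws satisfy
$$\langle\Delta_{\Pi_1},\Delta_{\Pi_2}\rangle=o_P(n).\tag{16}$$

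**Step 4: the interval.** Let $b=X(X^TX)^{-1}x_0$ and $\hat\mu=\mu_0+b^Tw^*$. We have $b^Tu=\mu_0$, $b^Tx=O_P(1)$ and $\|b\|=(1+o_P(1))\omega$. Two independent fiducial samples can therefore be written as
$$\tilde\mu_j=\hat\mu+b^T\Delta_{\Pi_j}+\tilde\sigma_j\|b\|Z_j+o_P(1),\qquad \tilde\sigma_j^2=\|Pv_{\Pi_j}\|^2/m+o_P(1).$$

Given $(x,e,P)$ and the sampled permutations, $\tilde b$ is spherically distributed in $\mathrm{range}(X)\cap x^\perp$. This space has dimension $p-1\sim n$. The components of $w^*$ and $\Delta_{\Pi_j}$ outside it are $o_P(\sqrt n)$. Hence (14) and (16) imply
$$\frac{(\hat\mu-\mu_0,\ \tilde\mu_1-\hat\mu,\ \tilde\mu_2-\hat\mu)}{\sqrt V\,\omega}\Rightarrow N(0,I_3).$$

We finish with the two-copy argument of Diaconis & Freedman (1984). For each $z$, the fiducial probability of $\{\tilde\mu\le\hat\mu+z\sqrt V\omega\}$ has mean tending to $\Phi(z)$ and second moment tending to $\Phi(z)^2$. It therefore tends to $\Phi(z)$ in probability. So the endpoints of the interval are $\hat\mu\pm(z_{\alpha/2}+o_P(1))\sqrt V\omega$. The first coordinate of the normal limit gives the coverage. $\square$

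## D Proofs of Theorem 3.3 and Corollary 3.4

For missing matches, read $\Gamma_{\rm del}$ for $\Gamma$ throughout. Under the assumptions of the theorem, $\Gamma\ge\kappa_n\to\infty$, $k+m=o(k\ell)$ and $k\ell=o(n)$.

**Proof of the lower bounds.** Let $\sigma=1$, and choose $s$ so that $\theta_n=e^{2(1-\epsilon)\Gamma}$. We rule out the length $e^{(1-2\epsilon)\Gamma}\omega$, which suffices because $\epsilon$ is arbitrary.

Apply Lemma A.6 with $S^*$ a uniform $k$-set. In the permutation model, let $\Pi^*$ permute this set uniformly, with fixed points allowed. Put $v=c_s^2(1+s)$, so that $kv\asymp n\theta_n$. Taking $f=\phi_{n\theta_n}$ in (6) gives $\mathcal Z\ge(Cn\theta_n)^{-d/2}$ w.h.p.

*A small-ball bound.* Let $(S',g')$ be an independent prior draw given $y$. We claim that, for $0<h\le1$,
$$\mathbb P(\|g-g'\|^2\le h^2kv\mid S^*,S')\le C^k\max(h,1/k)^k.\tag{17}$$
As in Lufkin et al. (2024), we use cycles. Given the two permutations, $\|g-g'\|^2/v$ has the law of $\sum_i(Z_i-Z_{\varsigma(i)})^2$, where $\varsigma$ is their relative permutation. Drop one term from each cycle, and integrate successively using $\mathbb Ee^{-(Z-t)^2/(2h^2)}\le h$. Markov's inequality then bounds the probability by $e^{k/2}h^{n-\mathrm{cyc}(\varsigma)}$, where $\mathrm{cyc}$ counts cycles.

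The first-return map $\varsigma'$ of $\varsigma$ to $S'$ is a fixed permutation composed with a uniform one, so it is uniform. Also, $n-\mathrm{cyc}(\varsigma)\ge k-\mathrm{cyc}(\varsigma')$. Thus (17) follows from
$$\mathbb Eh^{k-\mathrm{cyc}(\varsigma')}=\prod_{j=1}^k\frac{1+(j-1)h}{j}\le\{e(h+1/k)\}^k.$$
For missing matches, $g'_{S'}$ has conditionally independent normal entries of variance $v$, so the bound is $(Ch)^k$.

*Posterior mass near the truth.* Let
$$\mathcal B=\{(S',g'):|S^*\setminus S'|\le\epsilon k/4,\ \|g-g'\|^2\le kv\}.$$
The first condition has prior probability at most $2^ke^{-(1-\epsilon/4)k\ell}$. Averaging over $(A,\eta)$ gives
$$\mathbb E\phi_\nu(Y-Ag')=\{2\pi(2\nu+\|g-g'\|^2)\}^{-d/2}.$$
Split $\mathcal B$ at the radii $e^{-j}\sqrt{kv}$, for integers $0\le j\le(1-\epsilon)\Gamma$. The innermost ball has squared radius of order $\nu$. By (17), the expected contribution of $\mathcal B$ to $\mathcal Z$, divided by $(Cn\theta_n)^{-d/2}$, is at most
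$$e^{\epsilon k\ell/4+O(k+m)}\sum_je^{-j-F(j)},$$
where
$$F(j)=\min\{k\ell-(m+2-k)j,\ \ k\log n-(m+2)j\}.$$
For missing matches, only the first entry appears.

For large $n$, each entry is at least $\epsilon k\ell/2$:

- For the second entry, use $j\le(1-\epsilon)\Gamma_{\rm perm}$ and $m\to\infty$.
- If $m+2\le k$, the first entry is at least $k\ell$.
- Otherwise, the first entry is at least $\epsilon k\ell-2j$, and $j=o(k\ell)$. Indeed, $j\le\Gamma_{\rm perm}\le2\log n$ for permutations, and $j\le k\ell/(m-k)$ for missing matches.

Hence $\mathcal B$ has posterior mass at most $e^{-k}$ w.h.p.

A uniform permutation has $O_P(1)$ fixed points, so the empirical law of $g_i/\sqrt{2s}$ on $S^*$ still tends to $N(0,1)$. Thus, w.h.p., $|S^*\setminus S'|>\epsilon k/4$ forces $\|g-g'\|^2\ge ckv$. Let $\mathcal G$ be the event that the ball of radius $r_0=c'\sqrt{n\theta_n}$ around $g$ has posterior mass at most $e^{-k}$. For a small $c'>0$, we have shown that $\mathbb P(\mathcal G)\to1$.

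*Coverage.* Let $L=2\sqrt n\,e^{(1-2\epsilon)\Gamma}$, which w.h.p. exceeds $\chi e^{(1-2\epsilon)\Gamma}\omega$. First consider an interval $\mathcal J$ of length at most $L$ that does not use $R$. Let $\zeta'$ be a posterior copy of $\zeta$ given $(D,a)$. Given $(D,g,g')$, the difference $\zeta-\zeta'$ is centered normal with variance at least $\|g-g'\|^2$. By Cauchy–Schwarz,
$$\mathbb P(\zeta\in\mathcal J,\mathcal G)^2\le\mathbb P(|\zeta-\zeta'|\le L,\mathcal G)\le e^{-k}+L/r_0\le e^{-k}+Ce^{-\epsilon\Gamma}.$$

To allow dependence on $R$, note that $R/(\chi\sqrt s)$ has density at most one given $(D,a,\chi,g,\zeta)$. It is $O_P(1+\sqrt{k/m})$, so w.h.p. its absolute value is at most $\min(k,\Gamma)$. Integrating the preceding bound over this range gives
$$\mathbb P(\zeta\in\mathcal I',\ |\mathcal I'|\le L)\le o(1)+2\min(k,\Gamma)\,(e^{-k}+Ce^{-\epsilon\Gamma})^{1/2}\to0.$$

**Proof of the upper bounds.** We select the candidate with the smallest residual sum of squares (RSS) from a family of size $N$, with $d$ residual degrees of freedom.

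- If $\Gamma=\Gamma_{\rm del}$, a candidate deletes $k$ rows. This is least trimmed squares (Rousseeuw, 1984). Here $d=m-k$ and $N\le(en/k)^k$.
- Otherwise, the candidates are the elements of $\mathcal P_{n,k}$. Here $d=m$ and $N\le n^k$.

In both cases $d\to\infty$. For deletion in the permutation model, this holds because $\Gamma_{\rm del}\le\Gamma_{\rm perm}$ implies $m-k\ge m\ell/\log n\ge k\ell/\log n$. Consequently, $\log N/(d-1)\le(1+o(1))\Gamma$.

Use the normalization of Appendix C, now with any $s\ge0$. Fix a candidate, restrict everything to its retained rows, and let $v$ be its response vector minus $u$. Let $\hat\gamma$ be the fitted coefficient vector of $X_-$. Since $X_-$ is independent of $(x,v)$, rotation invariance and the inverse Wishart law give
$$\mathrm{RSS}=\frac{\|\tilde v\|^2\chi^2_d}{\chi^2_d+\chi^2_{p-1}},\qquad \|\hat\gamma\|^2=\frac{p\,\mathrm{RSS}}{d^2}\,W,\qquad W=\frac{\chi^2_{p-1}/p}{(\chi^2_d/d)(\chi^2_{d+1}/d)},\tag{18}$$
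where the three chi-square variables are independent. Their moment formulas and $d=O(p)$ give $\mathbb EW^{(d-1)/2}\le C^d$. By Markov's inequality and a union bound, w.h.p. all candidates have $W\le e^{(2+o(1))\Gamma}$.

The error in the first coefficient is
$$\langle x,v-X_-\hat\gamma\rangle/\|x\|^2.\tag{19}$$
W.h.p., $\|X_-\|_{\rm op}\le3\sqrt n$, and so $\|\tilde v\|^2\le\mathrm{RSS}+9n\|\hat\gamma\|^2$. With Lemma A.3, this gives, for all candidates,
$$\|\hat\beta-\beta^*\|^2\le C(W+1)\,p\,\mathrm{RSS}/d^2.$$
Since $x_0$ is independent of the selected $\hat\beta$, the interval
$$x_0^T\hat\beta\pm e^{(1+\epsilon/2)\Gamma}\sqrt{p\,\mathrm{RSS}}/d$$
covers $\mu_0$ w.h.p.

The selected RSS is at most that of a correct candidate, which is distributed as $\chi^2_d$. Also, $m/d\le1+\Gamma$. So w.h.p. the length is at most $e^{(1+\epsilon)\Gamma}\omega$. All these bounds are uniform in the parameters. $\square$

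**Proof of Corollary 3.4.** Suppose that $\kappa_n\to0$, and use least trimmed squares. Then $d\sim m$ and $\log N=o(d)$, so the chi-square variables in (18) concentrate uniformly over the candidates. By Lemma A.3, every candidate has $\mathrm{RSS}\ge(1-o_P(1))m$. The selected candidate therefore satisfies $\mathrm{RSS}\sim m$, $\|v\|^2\sim n$ and $\|\hat\gamma\|^2\sim p/m$ in probability.

For each candidate, $\langle x,X_-\hat\gamma\rangle/(\|x\|\|\hat\gamma\|)$ is standard normal. These ratios are thus uniformly $o_P(\sqrt n)$, and (19) is $o_P(\omega)$. Hence $x_0^T\hat\beta\pm z_{\alpha/2}\sqrt{p\,\mathrm{RSS}}/d$ has the required coverage and length.

If $\kappa_n\not\to0$, pass to a subsequence along which $\kappa_n$ has a limit in $(0,\infty]$. If the limit is finite, apply Theorem 3.1 with $\theta=1$ and $z\in(z_{\alpha/2}/\sqrt V,\ z_{\alpha/2})$. If it is infinite, apply Theorem 3.3(a). In either case, no interval of oracle length has the required coverage. $\square$
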